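# Sharp Dimension-Free Jump Inequalities for SGD with Random Reshuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

When all sample losses share a minimizer, every trajectory of constant-step SGD with random reshuffle converges. The known proof uses compactness, so it does not say how often an over-parameterized model can change its predictions before it settles. We determine this number, up to an absolute constant, for smooth convex losses. Let $D$ be the initial distance to the solution set. Under random reshuffle, the largest number of changes of size $\delta$ made by any normalized linear prediction during the entire run has expectation $O(D^2/\delta^2)$. The bound holds for every step size $\eta\le1/L$ and does not depend on the dimension, the sample size $n$ or any condition number. It is optimal even for full gradient descent. For the worst realization of the reshuffles, and for incremental sampling, the sharp order is $(1+\eta Ln)D^2/\delta^2$. Both bounds extend to losses with incoherent minimizers. The method also gives an optimal quantitative form of Baillon's nonlinear ergodic theorem.

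## 1. Introduction

Consider the finite-sum problem

$$\min_{\theta\in\mathcal H} f(\theta):=\frac1n\sum_{i=1}^n\ell_i(\theta),\tag{P}$$

where $\mathcal H$ is $\mathbb R^d$ or a real Hilbert space. Over-parameterized models often fit every sample exactly, so that the sample losses $\ell_i$ have a common minimizer. Ma & Zhou (2020) call this *full minimizer coherence*. They proved that, in this case, every trajectory of SGD with random reshuffle and step size $\eta\le1/L$ converges to a single minimizer in $\mathbb R^d$.

Their theorem concerns the whole trajectory, whereas most guarantees for SGD concern the expected loss at one prescribed time. Under over-parameterization the difference matters, since two models with almost no training loss can disagree on a test point. However, the theorem is qualitative. It is compatible with a prediction that swings back and forth more and more often as the model grows. The accompanying rates do not exclude this, because they degenerate as the curvature vanishes.

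Without curvature there is no uniform bound on the *time* at which the iterates settle, as the loss $\mu\theta^2/2$ with small $\mu$ shows. One can still hope to bound the *number of substantial changes*, as upcrossing inequalities do for martingales. This leads to three questions.

- Is there such a bound for every trajectory, independent of the dimension and the curvature?
- Does the randomness of the reshuffle improve the bound, and how do the sampling schemes compare?
- What is the effect of minimizer incoherence?

### 1.1 Our Contributions

Let $J_\delta$ be the largest number of successive changes of size at least $\delta$ in $\langle\theta_k,u\rangle$, maximized over unit vectors $u$. Under full minimizer coherence, we determine its worst-case order over convex $L$-smooth losses, for all $n$, all $\eta\le1/L$ and all $\delta\le D/16$.

| Scheme | Type of guarantee | Worst-case order of $J_\delta$ |
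|---|---|---|
| Full gradient descent | deterministic | $D^2/\delta^2$ |
| Random reshuffle | in expectation | $D^2/\delta^2$ |
| Random sampling | in expectation | $D^2/\delta^2$ |
| Random reshuffle | every realization | $(1+\eta Ln)D^2/\delta^2$ |
| Incremental sampling | deterministic | $(1+\eta Ln)D^2/\delta^2$ |

Under minimizer incoherence $\bar\epsilon$, the upper bounds hold over $T$ iterations with $D^2$ replaced by $D^2+\eta T\bar\epsilon$. We also show that the Cesàro means of any orbit of a nonexpansive map satisfy $J_\delta\le7\Delta^2/\delta^2$, where $\Delta$ is the diameter of the orbit.

To our knowledge, no dimension-free bound on $J_\delta$ was previously known for general smooth convex losses, even when $n=1$. Our convexity assumption is stronger than the restricted convexity used by Ma & Zhou. We prove that the deterministic bound is false under their assumption.

### 1.2 Related Works

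**SGD with random reshuffle.** Liu (2026) showed that random reshuffle matches or improves the function-value guarantee of random sampling for step sizes of order $1/L$. Chen & Zhang (2026) treated its last iterate, and Schliserman & Koren (2026) obtained near-optimal last-iterate rates for random sampling under interpolation. These results bound expected losses at fixed times. Our Lemma 7 is an estimate of the kind used by Liu and rests on the swap coupling of Nagaraj et al. (2019). Using an earlier iterate as a comparison point is a device from last-iterate analysis (Shamir & Zhang, 2013).

**Convergence and length of trajectories.** Weak convergence of cyclic projection and fixed-point methods is classical (Bregman, 1965; Opial, 1967). Norm convergence can fail (Baillon, 1978; Hundal, 2004), and our lower bound for gradient descent adapts the path used by Hundal. Gradient trajectories of convex functions have finite length in $\mathbb R^d$, but the general bounds are at least exponential in $d$ (Manselli & Pucci, 1991; Gupta et al., 2021). Those proofs use the fact that the distance to any later point of the trajectory decreases. We use an approximate version of this property.

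**Fluctuation bounds.** Jump inequalities of order $\delta^{-2}$ are known for martingales (Lépingle, 1976; Pisier & Xu, 1988) and for linear ergodic averages (Jones et al., 1996). An inequality of Sakai (1995) yields one for quasi-periodic products of linear projections, with a constant depending on the period. For general nonlinear Fejér monotone iterations, Kohlenbach et al. (2018) and Neri et al. (2026) obtain quantitative results that depend on a modulus of compactness. For the nonlinear ergodic theorem of Baillon (1975), Kohlenbach (2012) obtained a uniform but very large rate of metastability, which is a weaker type of statement than a bound on the number of jumps.

## 2. Introduction to Jump Numbers

We use the following assumption throughout, except in Proposition 2.

**Assumption 1.** Every $\ell_i$ is convex, is bounded below and has an $L$-Lipschitz gradient. The total loss $f$ has a minimizer. The step size satisfies $0<\eta\le1/L$.

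Subtracting constants, we normalize $\inf\ell_i=0$. Let $\theta^*$ be the minimizer of $f$ nearest to the initialization $\theta_0$, and put

$$D:=\|\theta_0-\theta^*\|,\qquad \bar\epsilon:=\frac1n\sum_{i=1}^n\ell_i(\theta^*).$$

The number $\bar\epsilon$ is at most the average of the minimizer incoherences defined by Ma & Zhou. It vanishes exactly under full minimizer coherence.

**Definition 1 (Jump number).** For a sequence $x=(x_k)$ in $\mathcal H$ and $\delta>0$, let $J_\delta(x)$ be the supremum of all $M\ge 0$ for which there are a unit vector $u$ and indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_M<t_M$$

with $|\langle x_{t_j}-x_{s_j},u\rangle|\ge\delta$ for every $j$. We call the pairs $(s_j,t_j)$ *jumps*.

In a linear or kernel model, $\langle\theta,u\rangle$ is the prediction at a point with feature vector $u$. Definition 1 allows both the test point and the observation times to be chosen after the entire run has been seen.

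If $J_\delta(x)$ is finite for all $\delta$, then every linear prediction converges, and in $\mathbb R^d$ so does the sequence. Quantitatively, among any $J_\delta(x)+1$ disjoint time windows, each normalized prediction varies by less than $\delta$ on at least one.

The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3. SGD with Random Reshuffle

The iteration is

$$\theta_{k+1}=\theta_k-g_k,\qquad g_k:=\eta\nabla\ell_{\xi(k)}(\theta_k).$$

Epoch $b=0,1,\dots$ consists of the steps $nb\le k<n(b+1)$. We consider three schemes.

- **Random reshuffle:** each epoch uses an independent, uniformly random permutation of the samples.
- **Incremental sampling:** every epoch uses the same prescribed permutation.
- **Random sampling:** the indices $\xi(k)$ are independent and uniform.

A proximal step is a gradient step with $\eta L=1$ on a Moreau envelope. Our results therefore also cover incremental proximal methods and successive projections onto closed convex sets.

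We use the scaled quantities

$$\gamma:=\eta L,\qquad\phi_i:=2\eta\ell_i,\qquad\phi:=2\eta f,\qquad\lambda_k:=\phi_{\xi(k)}(\theta_k).$$

The following estimates are standard.

**Lemma 1.** For every $k$ and every $y\in\mathcal H$,

$$\|g_k\|^2\le\gamma\lambda_k,\qquad 2\langle g_k,y-\theta_k\rangle\le\phi_{\xi(k)}(y)-\lambda_k,\tag{1}$$

$$\|\theta_{k+1}-y\|^2\le\|\theta_k-y\|^2+\phi_{\xi(k)}(y),\tag{2}$$

$$\|\theta_{k+1}-y\|^2+\tfrac12\lambda_k\le\|\theta_k-y\|^2+2\phi_{\xi(k)}(y).\tag{3}$$

The usual choice of $y$ is a minimizer. We will also take $y$ to be an earlier or a later iterate with small loss.

## 4. Analysis under Full Minimizer Coherence

In this section $\bar\epsilon=0$, and $\theta=(\theta_k)_{k\ge0}$ denotes the infinite trajectory.

### 4.1 Convergence of Every Trajectory

**Theorem 1 (Every reshuffle).** Let Assumption 1 and full minimizer coherence hold. If each epoch uses an arbitrary permutation of the samples, then for all $\delta>0$,

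$$J_\delta(\theta)\le C\,(1+\eta Ln)\,\frac{D^2}{\delta^2}.$$

The permutations may be chosen adaptively by an adversary. The case $n=1$ is gradient descent.

To explain the exponent, consider gradient descent. Its distance to any later iterate decreases with time. Subtracting two such squared distances shows that $\langle\theta_k,\theta_t-\theta_s\rangle$ has total variation $O(D^2)$ over $k\le s<t$. Hence the absolute inner products of one jump with all earlier jumps sum to $O(D^2)$. Any signed sum of $M$ jumps then has norm $O(D\sqrt M)$. A suitable signed sum has component at least $M\delta$ along $u$, which gives $M=O(D^2/\delta^2)$.

For SGD the loss can rise and fall on many time scales, and this monotonicity fails. We arrange the iterates in a tree, in which the parent of an iterate is the most recent iterate at a lower dyadic loss level. The argument above applies to the children of each node. The costs of all nodes are summable because the levels along a branch grow geometrically.

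### 4.2 Analysis of Random Reshuffle

Our main result removes the dependence on the sample size.

**Theorem 2 (Random reshuffle).** Let Assumption 1 and full minimizer coherence hold. Under random reshuffle, for all $\delta>0$,

$$\mathbb E\,J_\delta(\theta)\le C\,\frac{D^2}{\delta^2}.$$

The suprema over directions and times are inside the expectation. This gives two further statements about the trajectory.

**Corollary 1.** In the setting of Theorem 2, the following hold.

1. For every $p>2$,
$$\mathbb E\sup_{\|u\|=1}\ \sup_{t_0<t_1<\cdots}\ \sum_j|\langle\theta_{t_{j+1}}-\theta_{t_j},u\rangle|^p\le\frac{Cp}{p-2}(2D)^p.$$
2. If $\mathcal H=\mathbb R^d$, the largest number of successive moves of Euclidean length at least $\delta$ has expectation at most $CdD^2/\delta^2$.

Thus the number of large moves of the whole parameter vector is at most linear in the dimension.

### 4.3 Comparison to Other Sampling Schemes

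Theorem 1 already covers incremental sampling. For sampling with replacement we obtain the following bound.

**Proposition 1 (Random sampling).** Let Assumption 1 and full minimizer coherence hold. Under random sampling, $\mathbb E J_\delta(\theta)\le CD^2/\delta^2$ for all $\delta>0$.

None of these jump bounds can be improved by more than a constant factor.

**Theorem 3 (Lower bounds).** Fix $n\ge1$, $0<\eta\le1/L$ and $0<\delta\le D/16$. Among the problems that satisfy Assumption 1, have full minimizer coherence and have initial distance at most $D$, there are finite-dimensional problems with the following properties.

1. All sample losses are equal, and $J_\delta(\theta)\ge\lfloor D^2/\delta^2\rfloor-1$ under every sampling scheme.
2. Under incremental sampling, $J_\delta(\theta)\ge c(1+\eta Ln)D^2/\delta^2$.

In the worst case, random reshuffle and random sampling therefore fluctuate as little as full gradient descent. A prescribed order matches them when $\eta=O(1/(nL))$, but it can lose a factor of order $n$ at $\eta=1/L$. The first construction also makes $d-1$ moves of length at least $D$ in $\mathbb R^d$, so the linear dependence on $d$ in Corollary 1 is necessary.

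### 4.4 The Role of Convexity

Ma & Zhou require a convexity inequality only toward the solution set. When all losses have the unique minimizer $0$, their weak strong convexity reads

$$\ell_i(0)\ge\ell_i(x)-\langle x,\nabla\ell_i(x)\rangle+\tfrac{\mu}{2}\|x\|^2\quad\text{for all }x.\tag{4}$$

This condition gives convergence, but it gives no jump bound that is uniform in $\mu$.

**Proposition 2.** For every $M$ there are eight $1$-smooth losses on $\mathbb R^2$, each with unique minimizer $0$ and satisfying (4) for some $\mu>0$, such that incremental SGD with $\eta=D=1$ has $J_{1/2}(\theta)\ge M$.

## 5. Analysis under Minimizer Incoherence

When $\bar\epsilon>0$, a constant-step trajectory can fluctuate forever. We consider $T=nB$ iterations, where $B\ge1$ is the number of epochs, and define

$$\mathcal E:=D^2+\eta T\bar\epsilon.$$

### 5.1 Jump Rate Analysis

**Theorem 4.** Let Assumption 1 hold, let $\theta=(\theta_0,\dots,\theta_T)$, and let $\delta>0$.

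1. For arbitrary permutations in each epoch, $J_\delta(\theta)\le C(1+\eta Ln)\mathcal E/\delta^2$.
2. Under random sampling, $\mathbb EJ_\delta(\theta)\le C\mathcal E/\delta^2$.
3. Under random reshuffle, $\mathbb EJ_\delta(\theta)\le C\mathcal E/\delta^2$.

Minimizer incoherence thus bounds the long-run number of jumps per iteration. Two examples with $\eta=1/L$ show that the new terms are attained up to constants.

For the random schemes, take $n$ even, $\theta_0=0$, and equally many copies of the two scalar losses $\frac L2(\theta\pm\delta/2)^2$. Then $\mathcal E=T\delta^2/8$. Consecutive samples have opposite signs with probability at least $1/2$, so $\mathbb EJ_\delta\ge(T-1)/2$.

For incremental sampling, let $v_0,\dots,v_n=v_0$ be the vertices of a regular $n$-gon of radius $\delta$, with $n\ge3$. Let $\ell_i$ be $L/2$ times the squared distance to the line through $v_i$ perpendicular to $v_i-v_{i-1}$. Started at $v_0$, SGD goes around the polygon once per epoch, so $J_\delta\ge B$. The center minimizes $f$ and has distance $\delta\sin(\pi/n)$ from each line. Hence $\mathcal E\le\delta^2(1+5B/n)$, and the upper bound is $O(B)$ for $B\ge n$.

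### 5.2 Comparison to Averaged Incremental Sampling

Under incremental sampling, each epoch applies the same nonexpansive map, whether or not the losses are coherent. Averaging the epoch iterates removes the factor $1+\eta Ln$. This holds for every nonexpansive map.

**Theorem 5 (Nonlinear ergodic averages).** Let $x_{k+1}=Sx_k$, where $S$ is a nonexpansive self-map of a subset of $\mathcal H$, and suppose that the orbit has diameter $\Delta<\infty$. The averages $\bar x_t=\frac1t\sum_{k<t}x_k$, $t\ge1$, satisfy

$$J_\delta(\bar x)\le7\Delta^2/\delta^2\quad\text{for all }\delta>0.$$

This contains the weak convergence asserted by Baillon's theorem, and its proof uses no compactness. The order $\Delta^2/\delta^2$ is optimal, as shown in Appendix I.

## 6. Conclusion

For smooth convex losses with a common minimizer, trajectory convergence of SGD has a sharp quantitative form that is independent of dimension and curvature. Visiting each sample once per epoch gives a bound for every realization. Randomizing the order removes its dependence on the sample size. Under incoherence, the same bounds hold with a term that grows linearly in time. We have not determined the expected jump number when one random permutation is drawn and then reused in every epoch.

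---

# Appendix

Appendices C, D and E prove the three items of Theorem 4. Theorem 1, Proposition 1 and Theorem 2 follow by setting $\bar\epsilon=0$ and letting $T\to\infty$, using monotone convergence. For finite $T$ there are finitely many sample paths, so all random variables below are measurable and integrable.

We use the standard fact that a gradient step of size $\eta\le1/L$ on a convex $L$-smooth function is nonexpansive.

## A. Proof of Lemma 1

A nonnegative $L$-smooth function satisfies $\|\nabla\ell\|^2\le2L\ell$. This and convexity give (1). Since $\gamma\le1$, inequality (2) follows from (1) and

$$\|\theta_{k+1}-y\|^2-\|\theta_k-y\|^2=2\langle g_k,y-\theta_k\rangle+\|g_k\|^2.\tag{5}$$

For (3), put $g'=\eta\nabla\ell_{\xi(k)}(y)$. Smooth convex functions satisfy

$$\ell(y)\ge\ell(x)+\langle\nabla\ell(x),y-x\rangle+\tfrac1{2L}\|\nabla\ell(y)-\nabla\ell(x)\|^2.$$

Hence (5) is at most $\phi_{\xi(k)}(y)-\lambda_k+\|g_k\|^2-\|g_k-g'\|^2$. Finally,

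$$\|g_k\|^2-\|g_k-g'\|^2\le\tfrac12\|g_k\|^2+\|g'\|^2\le\tfrac12\lambda_k+\phi_{\xi(k)}(y).\qquad\blacksquare$$

If each epoch uses a permutation, then $\sum_{k<T}\phi_{\xi(k)}(\theta^*)=2\eta T\bar\epsilon$. Summing (2) and (3) with $y=\theta^*$ gives

$$\operatorname{diam}(\theta)^2\le8\mathcal E,\qquad\sum_{k<T}\lambda_k\le8\mathcal E.\tag{6}$$

Under random sampling, these bounds hold in expectation.

## B. Three Counting Lemmas

**Lemma 2 (Almost orthogonal increments).** Let $u$ be a unit vector. Suppose that the vectors $d_j,z_j$, $1\le j\le M$, satisfy

$$|\langle d_j,u\rangle|\ge\delta,\qquad\|z_j\|\le\frac\delta4,\qquad\|d_j\|^2+2\sum_{i<j}|\langle d_i-z_i,d_j\rangle|\le V.$$

Then $M\le2V/\delta^2$. If all $z_j$ vanish, then $M\le V/\delta^2$.

*Proof.* Changing the signs of pairs $(d_j,z_j)$, assume $\langle d_j,u\rangle\ge\delta$. Put $S_m=\sum_{j\ge m}d_j$ and $S=\max_m\|S_m\|$. Then $S\ge\|S_1\|\ge M\delta$. For every $m$,

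$$\begin{aligned}\|S_m\|^2&=\sum_{j\ge m}\|d_j\|^2+2\sum_{m\le i<j}\langle d_i-z_i,d_j\rangle+2\sum_{i\ge m}\langle z_i,S_{i+1}\rangle\\&\le MV+\tfrac12M\delta S\le MV+\tfrac12S^2.\end{aligned}$$

Thus $M^2\delta^2\le S^2\le2MV$. If all $z_j$ vanish, the last sum is absent and $S^2\le MV$. ∎

**Lemma 3 (Passing to epochs).** Let $\theta^{(b)}=(\theta_{nb},\dots,\theta_{n(b+1)})$, and let $x_b$ be any point of $\theta^{(b)}$, for $0\le b<B$. Then

$$J_\delta(\theta)\le J_{\delta/2}(x)+\sum_{b<B}\Big[J_\delta(\theta^{(b)})+\frac{32}{\delta^2}\operatorname{diam}(\theta^{(b)})^2\Big].$$

*Proof.* Assign each time $k<T$ to its epoch, and assign $T$ to the last epoch. Jumps with both endpoints in epoch $b$ are counted by $J_\delta(\theta^{(b)})$. Among the other jumps, at most two have an endpoint in a given epoch. Discard those with an endpoint in an epoch of diameter greater than $\delta/4$; the diameter terms pay for them. In each remaining jump, replace the endpoints by the corresponding points $x_b$. This gives successive jumps of $x$ of size at least $\delta/2$. ∎

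**The level tree.** Let $x_0,\dots,x_{K-1}\in\mathcal H$ and $r_0,\dots,r_{K-1}\ge0$ be given. Let $\rho_k$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, that is at least $r_k$, with $\rho_k=0$ if $r_k=0$. Then $r_k\le\rho_k\le2r_k$.

The *parent* of $k$ is the largest $p$ with $0\le p<k$ and $\rho_p<\rho_k$. If there is none, the parent is an additional root, labelled $-1$.

For $p\ge0$, let $\tau(p)$ be the first $k>p$ with $\rho_k\le\rho_p$, or $K$ if there is none. Set $\tau(-1)=K$. The strict descendants of $p$ form the interval

$$I_p^\circ=\{a:p<a<\tau(p)\}.$$

Indeed, the parent of any index in this interval is at least $p$. Conversely, for $p\ge0$, all levels after $p$ up to a descendant of $p$ exceed $\rho_p$.

Put $I_p=I_p^\circ\cup\{p\}$ for $p\ge0$, and $I_{-1}=I_{-1}^\circ$. For $a\in I_p^\circ$ define

$$m_p(a)=\min_{p<k\le a}\rho_k.$$

This is the level of the child of $p$ on the path to $a$. In particular, $\rho_p\le m_p(a)$ for $p\ge0$. By the definition of a parent,

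$$\rho_b\le m_p(a)\le\rho_a\quad\text{if $b$ is a child of $p$ and }p<a<b.\tag{7}$$

The positive levels along a path are distinct powers of two. Therefore, for every $a$ and $q\in\{1,2\}$,

$$\sum_{p:\,a\in I_p^\circ}m_p(a)^q=\sum_{p\ge0:\,a\in I_p}\rho_p^q\le2\rho_a^q.\tag{8}$$

**Lemma 4 (Localization).** Let $x^{[p]}$ be the subsequence indexed by the children of $p$. For $p\ge0$, let $R_p=\max_{k\in I_p}\|x_k-x_p\|$. Then

$$J_\delta(x)\le\sum_{p\ge-1}J_{\delta/2}(x^{[p]})+\frac{32}{\delta^2}\sum_{p\ge0}R_p^2.$$

*Proof.* Call $p\ge0$ *small* if $R_p\le\delta/4$, and *large* otherwise. The intervals $I_p$ are nested or disjoint. Map each maximal interval belonging to a small node to its left endpoint, and leave all other indices fixed. This map $k\mapsto k'$ is nondecreasing and satisfies $\|x_k-x_{k'}\|\le\delta/4$. The parent of $k'$ is either large or the root.

A family of successive $\delta$-jumps $(s,t)$ becomes a family of successive $\delta/2$-jumps $(s',t')$. Those whose endpoints have the same parent are counted by the first sum.

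Suppose instead that $s'$ and $t'$ have distinct parents $p$ and $q$. We cannot have both $t'\in I_p^\circ$ and $s'\in I_q^\circ$, since each of $p,q$ would then be a strict ancestor of the other. So one of these two intervals contains exactly one endpoint. Its node is not the root, and hence it is large.

An interval contains exactly one endpoint of at most two of the jumps. There are at most $16\delta^{-2}\sum_pR_p^2$ large nodes, which proves the claim. ∎

## C. Proof of Theorem 1 and Theorem 4, Item 1

We first prove a statement about general sequences.

**Lemma 5.** Suppose that $x_0,\dots,x_{K-1}\in\mathcal H$ and $r_0,\dots,r_{K-1}\ge0$ satisfy

$$\|x_{a+1}-x_b\|^2\le\|x_a-x_b\|^2+r_b(r_a+r_b)\tag{9}$$

for all $0\le a<K-1$ and $0\le b<K$. Then

$$J_\delta(x)\le\frac{192}{\delta^2}\Big(\operatorname{diam}(x)^2+12\sum_ar_a^2\Big).$$

*Proof.* Form the level tree. Inequality (9) remains true with $\rho$ in place of $r$. Define

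$$w_p=\sum_{a\in I_p^\circ}m_p(a)\rho_a+\begin{cases}\rho_p^2,&p\ge0,\\ \operatorname{diam}(x)^2,&p=-1.\end{cases}$$

By (8),

$$\sum_pw_p\le\operatorname{diam}(x)^2+3\sum_a\rho_a^2\le\operatorname{diam}(x)^2+12\sum_ar_a^2.$$

For $p\ge0$, summing (9) with $b=p$, starting at $a=p$, gives $R_p^2\le2w_p$. Consequently, the points indexed by $I_p$ have squared diameter at most $8w_p$. This last bound also holds for the root.

Let $b$ be a child of $p$, and consider $h_b(a)=\|x_a-x_b\|^2$ for $p<a\le b$. By (7) and (9),

$$h_b(a+1)-h_b(a)\le2m_p(a)\rho_a\qquad(p<a<b).$$

The positive increments of $h_b$ thus sum to at most $2w_p$. Since $h_b$ starts at a value at most $8w_p$ and ends at zero, its total variation is at most $12w_p$.

For two children $s<t$ of $p$, the function $a\mapsto2\langle x_a,x_t-x_s\rangle$ differs from $h_s-h_t$ by a constant. Its total variation on $p<a\le s$ is therefore at most $24w_p$.

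Now take successive jumps $d_j=x_{t_j}-x_{s_j}$ of $x^{[p]}$. The jumps before the $j$-th occupy non-overlapping subintervals of $(p,s_j]$, so

$$\|d_j\|^2+2\sum_{i<j}|\langle d_i,d_j\rangle|\le32w_p.$$

Lemma 2 gives $J_{\delta/2}(x^{[p]})\le128w_p/\delta^2$. Lemma 4 then gives $J_\delta(x)\le192\delta^{-2}\sum_pw_p$. ∎

*Proof of Theorem 4, item 1.* For $0\le b<B$, put

$$x_b=\theta_{nb},\qquad\Lambda_b=\sum_{k\text{ in epoch }b}\lambda_k,\qquad P_b=\sum_{k\text{ in epoch }b}\|g_k\|.$$

By (1) and the Cauchy–Schwarz inequality, $P_b^2\le n\gamma\Lambda_b$.

Fix epochs $a$ and $b$. For a step $k$ of epoch $a$, let $k'$ be the step of epoch $b$ that uses the same sample. By (5), and by (1) with $y=\theta_{k'}$,

$$\begin{aligned}\|\theta_{k+1}-x_b\|^2-\|\theta_k-x_b\|^2&=2\langle g_k,\theta_{k'}-\theta_k\rangle+\|g_k\|^2+2\langle g_k,x_b-\theta_{k'}\rangle\\&\le\lambda_{k'}+2\|g_k\|P_b.\end{aligned}$$

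The sum over epoch $a$ is at most $\Lambda_b+2n\gamma\sqrt{\Lambda_a\Lambda_b}$. Hence (9) holds with $r_b^2=(1+2n\gamma)\Lambda_b$. Lemma 5 and (6) give

$$J_{\delta/2}(x)\le C(1+n\gamma)\mathcal E/\delta^2.$$

Within an epoch, $J_\delta(\theta^{(b)})\le\lfloor P_b/\delta\rfloor\le P_b^2/\delta^2$ and $\operatorname{diam}(\theta^{(b)})\le P_b$. Since $\sum_bP_b^2\le8n\gamma\mathcal E$, Lemma 3 completes the proof. ∎

## D. Proof of Proposition 1 and Theorem 4, Item 2

Let $\mathcal F_k$ be generated by $\xi(0),\dots,\xi(k-1)$. We use two classical inequalities for a martingale $N$ with $N_0=0$:

$$\mathbb E\max_k\|N_k\|^2\le4\,\mathbb E\sum_k\|N_{k+1}-N_k\|^2\quad\text{(Doob, Hilbert-valued }N),$$

$$\mathbb E\max_k|N_k|\le C\,\mathbb E\Big(\sum_k|N_{k+1}-N_k|^2\Big)^{1/2}\quad\text{(Davis, 1970, real-valued }N).$$

The next lemma allows the sampling distribution to depend on the past. We will need this for random reshuffle.

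**Lemma 6.** Fix $\theta_0$ and $K\ge1$. Suppose that a deterministic function $\Psi:\mathcal H\to[0,\infty)$ satisfies

$$\sum_i\mathbb P(\xi(k)=i\mid\mathcal F_k)\,\phi_i(z)\le\Psi(z)\quad\text{for all }z\in\mathcal H,\ k<K.\tag{10}$$

Then for every fixed $y\in\mathcal H$,

$$\mathbb EJ_\delta(\theta_0,\dots,\theta_K)\le\frac C{\delta^2}\Big(\|\theta_0-y\|^2+K\Psi(y)+\mathbb E\sum_{k<K}\Psi(\theta_k)\Big).$$

*Proof.* Denote the expression in parentheses by $\Gamma$. Form the level tree of $\theta_0,\dots,\theta_{K-1}$ with $r_k^2=\Psi(\theta_k)$. For each fixed $p$, the event $\{a\in I_p\}$ belongs to $\mathcal F_a$, and $\tau(p)$ is a stopping time.

**Step 1: the cost of each node.** Put $y_p=\theta_p$ for $p\ge0$, and $y_{-1}=y$. Define

$$U_p=\|\theta_{\max(p,0)}-y_p\|^2+2\sum_{a\in I_p}\phi_{\xi(a)}(y_p),\qquad W_p=\sum_{a\in I_p^\circ}m_p(a)^2.$$

Summing (3) gives, on every sample path,

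$$\max_{\max(p,0)\le k\le\tau(p)}\|\theta_k-y_p\|^2\le U_p,\qquad\sum_{a\in I_p}\lambda_a\le2U_p.\tag{11}$$

Conditioning each summand on $\mathcal F_a$ and using (10), we obtain

$$\mathbb EU_p\le2\,\mathbb E\big[|I_p|\rho_p^2\big]\quad(p\ge0),\qquad\mathbb EU_{-1}\le\|\theta_0-y\|^2+2K\Psi(y).$$

By (8) with $q=2$, it follows that

$$\sum_{p\ge-1}\mathbb E(U_p+W_p)\le C\Gamma.\tag{12}$$

**Step 2: the noise.** Write $\bar g_a=\mathbb E[g_a\mid\mathcal F_a]$, $\zeta_a=g_a-\bar g_a$ and $Z_k=\sum_{a<k}\zeta_a$. Fix $p$ and put $Q_p=\sum_{a\in I_p}\|\zeta_a\|^2$. By (1) and (11), $\mathbb EQ_p\le2\,\mathbb EU_p$. Define

$$Z_p^*=\max_{p<k\le\tau(p)}\|Z_k-Z_{p+1}\|,\qquad N_p^*=\max_{p<k\le\tau(p)}\Big|\sum_{p<a<k}\langle\zeta_a,\theta_a-y_p\rangle\Big|.$$

These are maximal functions of martingales stopped at $\tau(p)$. The inequalities of Doob and Davis, together with (11), give

$$\mathbb E(Z_p^*)^2\le8\,\mathbb EU_p,\qquad\mathbb EN_p^*\le C\,\mathbb E\sqrt{U_pQ_p}\le C\,\mathbb EU_p.\tag{13}$$

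**Step 3: the drift.** Average the second inequality in (1) over the conditional distribution of $\xi(a)$. By (10),

$$2\langle\bar g_a,z-\theta_a\rangle\le\Psi(z)\quad\text{for all }z\in\mathcal H.$$

On each sample path this holds for all $z$ simultaneously, so $z$ may be a future iterate.

Let $b$ be a child of $p$. For $p<a<b$, set $q_a^b=2\langle\bar g_a,\theta_b-\theta_a\rangle$. By (7), $q_a^b\le\rho_b^2\le m_p(a)^2$. Hence

$$\sum_{p<a<b}|q_a^b|\le2W_p-\sum_{p<a<b}q_a^b.$$

Substituting $\bar g_a=g_a-\zeta_a$ and telescoping (5) gives

$$\begin{aligned}-\sum_{p<a<b}q_a^b={}&\|\theta_{p+1}-\theta_b\|^2+\sum_{p<a<b}\|g_a\|^2\\&-2\sum_{p<a<b}\langle\zeta_a,\theta_a-y_p\rangle+2\langle Z_b-Z_{p+1},\theta_b-y_p\rangle.\end{aligned}$$

By (11), for every child $b$ of $p$,

$$\sum_{p<a<b}|q_a^b|\le A_p:=2W_p+6U_p+2N_p^*+2Z_p^*\sqrt{U_p}.$$

By (13), $\mathbb EA_p\le C\,\mathbb E(U_p+W_p)$. For children $s<t$ of $p$, subtracting $q_a^s$ from $q_a^t$ now yields

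$$2\sum_{p<a<s}|\langle\bar g_a,\theta_t-\theta_s\rangle|\le2A_p.\tag{14}$$

**Step 4: jumps among the children.** Take any family of successive $\delta/2$-jumps $(s_j,t_j)$ of $\theta^{[p]}$ along a unit vector. Put

$$d_j=\theta_{t_j}-\theta_{s_j},\qquad z_j=Z_{s_j}-Z_{t_j},\qquad\text{so that}\qquad d_j-z_j=-\sum_{s_j\le a<t_j}\bar g_a.$$

By (11) and (14), Lemma 2 applies to the jumps with $\|z_j\|\le\delta/8$, with threshold $\delta/2$ and $V=4U_p+2A_p$. There are at most $8(4U_p+2A_p)/\delta^2$ such jumps.

To count the others, use the standard stopping argument. Put $\nu_0=p+1$. Let $\nu_{m+1}$ be the first time in $(\nu_m,\tau(p)]$ at which $Z$ is at distance at least $\delta/16$ from $Z_{\nu_m}$, and call that time an *exit*. If there is no such time, put $\nu_{m+1}=\tau(p)$.

If $\|z_j\|>\delta/8$, then $(s_j,t_j]$ contains an exit. The number of exits is at most $256\delta^{-2}\sum_m\|Z_{\nu_{m+1}}-Z_{\nu_m}\|^2$. By orthogonality of martingale increments, its expectation is at most $256\delta^{-2}\mathbb EQ_p$.

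Neither count depends on the chosen jumps or direction. Therefore

$$\mathbb EJ_{\delta/2}(\theta^{[p]})\le C\delta^{-2}\,\mathbb E(U_p+W_p).$$

**Step 5: summation.** Since $R_p^2\le U_p$, Lemma 4 and (12) give $\mathbb EJ_\delta(\theta_0,\dots,\theta_{K-1})\le C\Gamma/\delta^2$. At most one further jump ends at $K$. By (11), it can occur only if $4U_{-1}\ge\delta^2$, so it contributes at most $4\,\mathbb EU_{-1}/\delta^2$. ∎

*Proof of Theorem 4, item 2.* Apply Lemma 6 with $\Psi=\phi$, $y=\theta^*$ and $K=T$. Under random sampling, $\mathbb E\phi(\theta_k)=\mathbb E\lambda_k$. The expectation form of (6) gives $\Gamma\le10\mathcal E$. ∎

## E. Proof of Theorem 2 and Theorem 4, Item 3

For a nonempty set $S$ of samples, write $\phi_S=|S|^{-1}\sum_{i\in S}\phi_i$.

**Lemma 7 (Swap estimate).** Start from a fixed point and process $S$ in uniformly random order. For every $K\le|S|$,

$$\mathbb E\sum_{k<K}\phi_S(\theta_k)\le10\,\mathbb E\sum_{k<K}\lambda_k.$$

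*Proof.* Smoothness and $\|\nabla\ell_i\|^2\le2L\ell_i$ imply $\phi_i(x')\le2\phi_i(x)+2\|x-x'\|^2$.

If $a\ge k$, then $\mathbb E\phi_{\xi(a)}(\theta_k)=\mathbb E\lambda_k$ by symmetry. If $a<k$, exchange positions $a$ and $k$ of the permutation, and mark the resulting run with primes. The two runs have the same law. They agree up to $\theta_a$ and use the same samples at steps $a+1,\dots,k-1$. By nonexpansiveness, $\|\theta_k-\theta_k'\|\le\|g_a-g_a'\|$. Hence

$$\mathbb E\phi_{\xi(a)}(\theta_k)=\mathbb E\phi_{\xi(k)}(\theta_k')\le2\,\mathbb E\lambda_k+2\,\mathbb E\|g_a-g_a'\|^2\le2\,\mathbb E\lambda_k+8\,\mathbb E\lambda_a.$$

Averaging over all positions $a$ gives $\mathbb E\phi_S(\theta_k)\le2\,\mathbb E\lambda_k+\frac8{|S|}\sum_{a<k}\mathbb E\lambda_a$. Sum over $k<K$. ∎

*Proof of Theorem 4, item 3.* We bound the terms of Lemma 3.

**Step 1: between epochs.** Let $x_b$ be an iterate that minimizes $\phi(\theta_k)$ over $nb\le k<n(b+1)$, and put $r_b^2=2n\phi(x_b)$. Apply Lemma 7 conditionally at the start of each epoch. With (6), this gives

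$$\mathbb E\sum_{b<B}r_b^2\le2\,\mathbb E\sum_{k<T}\phi(\theta_k)\le160\mathcal E.\tag{15}$$

Each sample is used at most twice between $x_a$ and $x_{a+1}$. By (2), $\|x_{a+1}-x_b\|^2\le\|x_a-x_b\|^2+r_b^2$ for all $a,b$. Lemma 5 applies on every sample path, and so $\mathbb EJ_{\delta/2}(x)\le C\mathcal E/\delta^2$.

**Step 2: within an epoch.** Divide each epoch into phases. When $m$ samples remain, the next phase consists of $\lceil m/2\rceil$ steps.

Consider a phase $P$ that starts at time $s$ with remaining set $S$. For an $\mathcal F_s$-measurable point $y_P$, to be chosen below, put

$$H_P=\|\theta_s-y_P\|^2+\sum_{i\in S}\phi_i(y_P).$$

By (2), all iterates from time $s$ through the end of the epoch lie within distance $\sqrt{H_P}$ of $y_P$.

Before each step of $P$, at least $|S|/2$ samples remain. Conditionally on $\mathcal F_s$, condition (10) therefore holds with $\Psi=2\phi_S$. Let $\theta^P$ be the trajectory of the phase, including both endpoints. Lemmas 6 and 7 give

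$$\mathbb EJ_\delta(\theta^P)\le\frac C{\delta^2}\,\mathbb E\Big[H_P+\sum_{k\in P}\lambda_k\Big].$$

In a family of successive jumps within the epoch, at most one starts at a step of $P$ and ends beyond its last iterate. Such a jump requires $4H_P\ge\delta^2$. Also, the squared diameter of an epoch is at most $4H_P$ for its first phase. Summing over the phases of all epochs and using (6),

$$\mathbb E\sum_{b<B}\Big[J_\delta(\theta^{(b)})+\frac{32}{\delta^2}\operatorname{diam}(\theta^{(b)})^2\Big]\le\frac C{\delta^2}\Big(\mathcal E+\sum_P\mathbb EH_P\Big).\tag{16}$$

**Step 3: the comparison points.** For the first phase of epoch $0$, take $y_P=\theta^*$. Then $H_P\le2\mathcal E$.

For the first phase of epoch $b\ge1$, take $y_P=x_{b-1}$. By (2), $H_P\le2n\phi(x_{b-1})=r_{b-1}^2$.

Any other phase $P$ has a preceding phase $P^-$ in the same epoch. For $k\in P^-$, let $S_k$ be the set of samples that remain before step $k$, and put $G_k=\sum_{i\in S_k}\phi_i(\theta_k)$. By (2), the choice $y_P=\theta_k$ gives $H_P\le G_k$. Moreover,

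$$\mathbb EG_k=|S_k|\,\mathbb E\lambda_k\le2|P^-|\,\mathbb E\lambda_k.$$

Choose $k\in P^-$ minimizing $G_k$. This choice is known at the start of $P$. Bounding the minimum by the average gives $\mathbb EH_P\le2\,\mathbb E\sum_{k\in P^-}\lambda_k$.

By (6) and (15), $\sum_P\mathbb EH_P\le C\mathcal E$. Step 1, inequality (16) and Lemma 3 complete the proof. ∎

## F. Proof of Corollary 1

By (2), the trajectory has diameter at most $2D$. For every unit vector $u$ and all increasing times,

$$\sum_j|\langle\theta_{t_{j+1}}-\theta_{t_j},u\rangle|^p\le\int_0^{2D}p\,\delta^{p-1}J_\delta(\theta)\,d\delta.$$

Taking the supremum and applying Theorem 2 proves item 1.

For item 2, fix a trajectory and $M$ successive increments of norm at least $\delta$. Choose $u$ uniformly from $\{\pm d^{-1/2}\}^d$. For any vector $v$, we have $\mathbb E\langle v,u\rangle^2=\|v\|^2/d$ and $\mathbb E\langle v,u\rangle^4\le3\|v\|^4/d^2$. The Paley–Zygmund inequality gives

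$$\mathbb P\Big(|\langle v,u\rangle|\ge\frac{\|v\|}{2\sqrt d}\Big)\ge\frac3{16}.$$

Some $u$ therefore satisfies this inequality for at least $3M/16$ of the increments. Thus $M\le\frac{16}3J_{\delta/(2\sqrt d)}(\theta)$, and Theorem 2 applies. ∎

## G. Proof of Theorem 3

By scaling, assume $D=1$.

**Item 1.** Put $M=\lfloor\delta^{-2}\rfloor-1$, and let $e_0,\dots,e_M$ be an orthonormal basis of $\mathbb R^{M+1}$. Join each $e_j$ to $e_{j+1}$ by a quarter circle, and divide each quarter circle into $m$ arcs of angle $\alpha=\pi/(2m)$. List the division points in order as $v_0,\dots,v_{Mm}$, and set $y_k=(\cos\alpha)^kv_k$. Choose $m$ so large that $(\cos\alpha)^{Mm}\ge3/4$.

Write $v_{k+1}=\cos\beta\,e_j+\sin\beta\,e_{j+1}$ with $0<\beta\le\pi/2$, and put $a_k=-\sin\beta\,e_j+\cos\beta\,e_{j+1}$. Then $y_{k+1}-y_k$ is a positive multiple of $a_k$, and

$$\langle a_k,y_{k+1}\rangle=0,\qquad\langle a_k,y_l\rangle\ge0\quad(l\ge k+1).\tag{17}$$

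Indeed, a later point on the same quarter circle has angle $\beta'\ge\beta$, and its inner product with $a_k$ is a positive multiple of $\sin(\beta'-\beta)$. Points on later quarter circles have zero $e_j$-coordinate and nonnegative $e_{j+1}$-coordinate.

For a large integer $N$, let every sample loss equal

$$\ell(x)=\frac1{2\eta}\sum_{k<Mm}w_k\min\{\langle a_k,x\rangle,0\}^2,\qquad w_k=N^{-2k-2}.$$

This function is convex and is minimized at $0$. It is $L$-smooth once $\sum_kw_k\le\eta L$. Start at $y_0=e_0$, and let stage $k$ last $N^{2k+3}$ steps.

By (17), the terms with index below $k$ have zero gradient on the segment $[y_k,y_{k+1}]$. If the terms with index above $k$ were absent, the iterates started at $y_k$ would be exactly

$$y_{k+1}-(1-w_k)^t(y_{k+1}-y_k),\qquad t=0,1,\dots\tag{18}$$

At the end of the stage, this point is within $e^{-N}$ of $y_{k+1}$. At each point of (18), the omitted terms change the step by at most $\sum_{l>k}w_l\le2N^{-2k-4}$.

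The full gradient step is nonexpansive, so these errors at most add up. Throughout all stages, the true trajectory stays within $Mm(e^{-N}+2/N)$ of (18).

As $N\to\infty$, the trajectory therefore passes arbitrarily close to $c_0e_0,\dots,c_Me_M$ in this order, where all $c_j\ge3/4$. Take $u=(M+1)^{-1/2}\sum_j(-1)^je_j$. For large $N$ there are $M$ successive jumps along $u$ of size at least $(M+1)^{-1/2}\ge\delta$. Each has Euclidean length at least $1$, since $\frac34\sqrt2>1$.

**Item 2.** Now put $m=\lfloor n/2\rfloor$. If $\gamma m<2$, then $\gamma n<5$ and item 1 suffices. Assume $\gamma m\ge2$.

In $\mathbb R^2$, consider the loss equal to $L/2$ times the squared distance to a line through the origin. Suppose the current point makes an angle $\beta\in[0,\pi/4]$ with this line. The step multiplies its normal component by $1-\gamma$. It rotates the point toward the line by

$$\beta-\arctan\big((1-\gamma)\tan\beta\big)=\int_{(1-\gamma)\tan\beta}^{\tan\beta}\frac{dt}{1+t^2}\ge\frac{\gamma\beta}2,$$

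and it multiplies the squared norm by at least $1-2\gamma\beta^2$.

By continuity, any rotation by $\alpha\le\gamma\pi/8$, in either direction, is realized by a line with $\beta\le2\alpha/\gamma$. That step multiplies the squared norm by at least $1-8\alpha^2/\gamma$.

Take $\alpha=4\delta/m\le\gamma/8$ and $\theta_0=(1,0)$. Choose the first $m$ losses to rotate the iterate from angle $0$ to angle $4\delta$, and the next $m$ to rotate it back. If $n$ is odd, let the last loss be zero. All steps are linear, so each epoch repeats the same angles.

An epoch multiplies the squared norm by at least $1-256\delta^2/(\gamma m)$. The squared norm thus stays at least $1/2$ for $\lfloor\gamma m/(512\delta^2)\rfloor\ge1$ epochs. In each of them, the second coordinate makes two jumps of size at least $\sin(4\delta)/\sqrt2\ge\delta$. Hence

$$J_\delta(\theta)\ge\frac{\gamma m}{512\,\delta^2}\ge c\,\frac{1+\gamma n}{\delta^2}.\qquad\blacksquare$$

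## H. Proof of Proposition 2

For a large integer $K$, put $\alpha=\pi/(4K)$ and $a=\tan\alpha/(K+4\tan\alpha)$. In polar coordinates $(r,\psi)$, define

$$\ell_i=r^2h_i(\psi),\qquad h_i(\psi)=a\big(2-\sin(K(\psi-i\alpha))\big),\qquad i=0,\dots,7.$$

We have $\ell_i\ge ar^2$ and $\langle x,\nabla\ell_i(x)\rangle=2\ell_i(x)$. So $0$ is the unique minimizer, and (4) holds with $\mu=2a$.

Away from the origin, the Hessian has norm at most

$$2|h_i|+|h_i'|+|h_i''|\le a(6+K+K^2),$$

which tends to $\pi/4$ as $K\to\infty$. The gradient is continuous at the origin. Hence the losses are $1$-smooth for large $K$.

Start at $r=1$, $\psi=0$, and use $i=k\bmod8$ at step $k$. At angle $k\alpha$, the radial and tangential components of the gradient are $4ar$ and $-aKr$. Since $aK/(1-4a)=\tan\alpha$, the step increases the angle by exactly $\alpha$. It multiplies the radius by at least $1-4a$.

The radius stays at least $1/2$ for $\lfloor1/(8a)\rfloor$ steps. During these steps the angle grows by $(1+o(1))K/8$, in increments that tend to zero. The number of jumps of size $1/2$ in the first coordinate therefore tends to infinity with $K$. ∎

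## I. Proof of Theorem 5

For $t\ge1$, define

$$h_t(k)=\frac1t\sum_{j<t}\|x_k-x_j\|^2\in[0,\Delta^2].$$

Since $\|x_{k+1}-x_{j+1}\|\le\|x_k-x_j\|$, we have $h_t(k+1)\le h_t(k)+\Delta^2/t$. On $0\le k<t$, the positive increments of $h_t$ thus sum to at most $\Delta^2$, and its total variation is at most $3\Delta^2$.

Fix $s<t$. The sequence $k\mapsto2\langle x_k,\bar x_t-\bar x_s\rangle$ differs from $h_s-h_t$ by a constant. Its total variation on $0\le k<s$ is at most $6\Delta^2$.

Taking Cesàro means does not increase total variation. To see this, write a sequence as the difference of two nondecreasing sequences whose variations add up to its own, and note that the means of a nondecreasing sequence are nondecreasing and stay within its range. Hence $m\mapsto2\langle\bar x_m,\bar x_t-\bar x_s\rangle$ has total variation at most $6\Delta^2$ on $1\le m\le s$.

Successive jumps $d_j=\bar x_{t_j}-\bar x_{s_j}$ therefore satisfy

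$$\|d_j\|^2+2\sum_{i<j}|\langle d_i,d_j\rangle|\le7\Delta^2,$$

and Lemma 2 gives $J_\delta(\bar x)\le7\Delta^2/\delta^2$.

For optimality, let $S$ be the gradient step from item 1 of Appendix G, whose orbit has diameter at most $2$. Stage $k$ is $N$ times longer than the relaxation time $1/w_k$ in (18), and at least $N^2/2$ times longer than all earlier stages together. As $N\to\infty$, the Cesàro mean at the end of stage $k$ therefore tends to $y_{k+1}$. For large $N$, the averages also make $\lfloor\delta^{-2}\rfloor-1$ jumps of size $\delta$. ∎
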